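# Dwell-Time Windows for a Mobile Leader With Intermittent Communication: A Sharp Route Condition at Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile leader resets the state estimates of its followers one at a time. Minimum and maximum dwell-time conditions confine the time between consecutive services of each follower to a window. We ask how wide these windows must be for a lightly loaded leader to meet them forever, wherever they are placed. For fixed windows and fixed symmetric travel times, the answer is a route condition: along every route through distinct followers, the widths must add up to at least twice the travel time. If one route violates this condition, there are infeasible instances of arbitrarily small load. If every route satisfies it with a margin per follower, then every instance below a positive load is feasible. That load depends only on the ratio of the margin to the longest travel time, and not on the number or arrangement of the followers. Without a margin, no such uniform bound exists. We also prove a sampled version for metric temporal logic specifications, with the best possible additive constant. In particular, when every trip takes one sampling period, two consecutive permitted gaps per follower suffice below an absolute constant load. Our load constants are very small.

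## I. Introduction

An agent that navigates by dead reckoning needs occasional corrections from outside. In the scheme of Xu, Zegers, Wu, Dixon and Topcu [1], a mobile *leader* brings these corrections to a set of *followers*. Their analysis bounds the time between two services of a follower both from above and from below. The bounds are written in *metric temporal logic* (MTL) and passed to a sequence of mixed-integer programs, and the final guarantee assumes that every program is feasible. A later paper [2] encodes only the upper bound. We study what the lower bound does to feasibility: *how far apart must the minimum and maximum dwell-times be?*

With upper bounds alone and unit travel times, this is *pinwheel scheduling* [3]. Load at most $5/6$ guarantees a schedule [4], and large periods are studied further in [5]. Deciding feasibility is PSPACE-complete [6], as it is for general travel times [7]. These works allow a follower to be serviced early, which a minimum dwell-time forbids.

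The closest work on two-sided constraints is by Korst, Aarts and Lenstra [8]. They study periodic tasks with slack, prove NP-hardness, and characterize when two tasks can share a processor. For many tasks, *quasi-regular sequences* [9], [10] keep the ratio of each task's longest gap to its shortest at most $2$, and close to $1$ when all periods are large. *Perfectly periodic schedules* [11] make the gaps constant but change the requested periods by a factor. In these results the tolerance is proportional to the period, and travel plays no role.

The obstruction that we use concerns overtaking. Suppose two followers are at travel time $d$ and have similar periods. Their services can change order only if the offset between them jumps from $-d$ or less to $d$ or more in one round. Narrow windows forbid this jump, and so impose an inequality between the two long-run periods. Along a sequence of followers, these inequalities can contradict one another, however rarely the followers need service. The windows can be placed to produce such a contradiction whenever some route $\pi$ through distinct followers violates

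$$
\sum_{i\in\pi}(\text{window width of follower } i)\ \ge\ 2\times(\text{travel time of }\pi). \tag{1}
$$

Our main result is a converse. If (1) holds with a fixed margin per follower, then a bound on the load guarantees feasibility, uniformly in the number of followers and their arrangement (Theorem 4). In sampled time, it suffices that the numbers of permitted gaps along each route add up to at least twice its travel time plus two (Theorem 5). There the load bound depends only on the longest travel time. Neither margin can be removed (Theorem 2).

Both results rest on a local-to-global statement (Theorem 3). At low load, mean periods that lie on a fixed grid and strictly inside their windows are achievable exactly when every pair of followers passes an overtaking test. Its proof adapts the multiscale random delays of Leighton, Maggs and Rao [12] to separate the encounters between followers, and then repairs each encounter locally. We close with two scenarios based on [1].

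## II. Background and Problem Formulation

### A. Agent Dynamics and Dwell-Time Conditions

Let $F=\{1,\dots,Q\}$, $Q\ge2$, index the followers. In [1], follower $i$ has dynamics $\dot x_i=Ax_i+Bu_i+\omega_i$ and position $Cx_i$, where $A\ne0$ and $\|\omega_i\|\le\bar\omega_i$. It steers an estimate $\hat x_i$, initially exact, toward a goal $x_g$. The *feedback region* is the ball of radius $R_g$ about $Cx_g$.

Between services, the errors $e_{1,i}=\hat x_i-x_i$ and $e_{2,i}=x_g-\hat x_i$ satisfy

$$
\dot e_{1,i}=Ae_{1,i}-\omega_i,\qquad \dot e_{2,i}=-k_ie_{2,i},\qquad k_i>0.
$$

A service adds $e_{1,i}$ to $e_{2,i}$ and resets $e_{1,i}$ to zero.

Let $E_g=R_g/\|C\|$ and $0<V_T<E_g$. The dwell-time conditions of [1] lead to a *window* $[a_i,b_i]$ for the gaps between services, with

$$
a_i>\frac1{k_i}\ln\frac{E_g}{E_g-V_T},\qquad
b_i\le\frac1{\|A\|}\ln\Big(1+\frac{\|A\|V_T}{\bar\omega_i}\Big). \tag{2}
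$$

The upper bound keeps $\|e_{1,i}\|\le V_T$ [1, Theorem 1]. The lower bound in [1] depends on the state, and (2) uses its largest value outside the feedback region.

Until Section V, the windows are arbitrary fixed intervals with $0<a_i\le b_i$. Their *widths* are $w_i=b_i-a_i$.

### B. Travel and Communication

The leader needs time $d_{ij}=d_{ji}>0$ to travel between followers $i\ne j$, and $D=\max_{i\ne j}d_{ij}$. It may wait, and it may pass a follower with the communication channel switched off.

**Definition 1.** A *schedule* is a family of real times $t_{i,s}$, with $i\in F$ and $s\in\mathbb Z_{\ge0}$, such that

$$
a_i\le t_{i,s+1}-t_{i,s}\le b_i,\qquad |t_{i,s}-t_{j,s'}|\ge d_{ij}\quad(i\ne j). \tag{3}
$$

It has *mean periods* $P_i$ if $t_{i,s}/s\to P_i$ for every $i$. An instance is *feasible* if it has a schedule. Its *load* is $\rho=\sum_iD/b_i$.

For followers at fixed stations, (3) describes exactly what a speed-limited leader visiting those stations can do. For moving followers, our positive results apply whenever the $d_{ij}$ bound the travel times from above.

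**Definition 2.** A *route* is a sequence $\pi=(i_0,\dots,i_n)$ of distinct followers, with $n\ge0$. It has $|\pi|=n+1$ stops and travel time $L(\pi)=\sum_{l<n}d_{i_li_{l+1}}$.

### C. Metric Temporal Logic

An instance is *sampled* if all $a_i$, $b_i$ and $d_{ij}$ are integers, measured in sampling periods. Follower $i$ then has $W_i=w_i+1$ permitted integer gaps.

Let $\mathsf{s}_i$ mean that follower $i$ is being serviced, and put $m_i=a_i-1$ and $n_i=b_i-1$. With $\mathsf{s}_i$ in place of the proximity predicate, the dwell-time specification of [1] is

$$
\phi=\bigwedge_{i\in F}\Big(\Box\Diamond_{[0,n_i]}\mathsf{s}_i\ \wedge\ \Box\big(\mathsf{s}_i\Rightarrow\Box_{[1,m_i]}\neg\mathsf{s}_i\big)\Big).
$$

It says that follower $i$ is first serviced by time $n_i$ and that all its gaps lie in $[a_i,b_i]$.

Rounding every time down preserves (3) in a sampled instance. Discarding an initial part of a schedule and shifting time gives the initial deadlines. Hence a leader with a free initial position can satisfy $\phi$ if and only if the instance is feasible.

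### D. Problem Statement

**Problem 1.** Given the travel times, determine the widths $(w_i)$ for which every placement of the windows with sufficiently small load is feasible. Determine also whether the load bound can be independent of $Q$.

Some load bound is needed: if all $d_{ij}$ equal $D$, feasibility implies $\rho\le1$.

## III. Feasibility Analysis

This section derives necessary conditions. The first is an elementary observation about two followers, the case studied in [8].

**Lemma 1.** Let $i\ne j$, and let $r,q$ be positive integers with $rb_i-qa_j<2d_{ij}$. In every schedule there is an integer $c\ge0$ such that $t_{i,rn}<t_{j,c+qn}$ for all $n\ge0$.

*Proof.* Choose $c$ with $t_{j,c}>t_{i,0}$, and set $x_n=t_{i,rn}-t_{j,c+qn}$. By (3), $|x_n|\ge d_{ij}$ and $x_{n+1}-x_n<2d_{ij}$. Since $x_0\le-d_{ij}$, induction gives $x_n\le-d_{ij}$ for every $n$. ∎

The mean periods of a schedule therefore satisfy the *overtaking condition*: for all $i\ne j$ and all positive integers $r,q$,

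$$
rP_i>qP_j\quad\Longrightarrow\quad rb_i-qa_j\ge2d_{ij}. \tag{4}
$$

**Theorem 1.** Fix the travel times and the widths.

1. If some route has $\sum_{i\in\pi}w_i<2L(\pi)$, there are infeasible instances with these data and arbitrarily small load.
2. If the data are integers and some route has $\sum_{i\in\pi}W_i\le2L(\pi)$, there are such instances that are sampled.

*Proof.* Write $\pi=(i_0,\dots,i_n)$. Take $a_{i_0}$ large, and for some $\xi>0$ set

$$
a_{i_{l+1}}=b_{i_l}-2d_{i_li_{l+1}}+\xi\qquad(0\le l<n).
$$

Give every other follower a large $a_i$ too.

Suppose a schedule exists. Lemma 1 applies with $r=q=1$ to each leg of $\pi$. Hence $t_{i_0,s}<t_{i_n,s+c}$ for some $c$ and all $s$, which forces $a_{i_0}\le b_{i_n}$. However,

$$
b_{i_n}-a_{i_0}=\sum_{i\in\pi}w_i-2L(\pi)+n\xi .
$$

In case 1 this is negative for small $\xi$. In case 2, with $\xi=1$, it equals $\sum_{i\in\pi}W_i-1-2L(\pi)<0$. ∎

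On the boundary of these conditions, a second obstruction appears as $Q$ grows.

**Theorem 2.** For every $\delta>0$ there is an infeasible instance with all $d_{ij}=1$, load below $\delta$, and $\sum_{i\in\pi}w_i\ge2L(\pi)$ for every route. There is also an infeasible sampled instance with all $d_{ij}=1$, load below $\delta$, and $\sum_{i\in\pi}W_i\ge2L(\pi)+1$ for every route.

*Proof.* Take a large integer $N$ and distinct primes $q_1,\dots,q_N>N$. Follower $N+1$ has the window $[N,N]$. Follower $i\le N$ has the window $[q_iN-1,q_iN+1]$ in the first instance and $[q_iN,q_iN+1]$ in the second. The route inequalities hold, and $\rho\le2/N$. The second instance has smaller windows, so it suffices to treat the first.

Suppose a schedule exists, and shift it so that $t_{N+1,s}=sN$. For $i\le N$ and large $s$, the number $t_{i,s}-sq_iN$ has distance at least $1$ from $N\mathbb Z$. It changes by at most $1$ when $s$ increases by one. It therefore stays in a single interval $[c_iN+1,(c_i+1)N-1]$.

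Thus follower $i$ is serviced in $[nN+1,(n+1)N-1]$ for every large $n\equiv c_i\pmod{q_i}$. By the Chinese remainder theorem, one such interval contains $N$ services. It has length $N-2$, which contradicts (3). ∎

## IV. Schedule Synthesis With Dwell-Time Windows and MTL Specifications

We first construct a timetable in which each follower meets only one other follower at a time. We then turn it into a schedule using (4). Finally, we obtain mean periods satisfying (4) from the route condition.

### A. Separating the Encounters

Scale time so that $D=1$. Fix $\varepsilon\in(0,1]$ and define

$$
R=2\lceil2/\varepsilon\rceil,\quad J=\frac{\varepsilon}{8R},\quad U=5+3R,\quad G=2U+1,\quad H=2R+2\lceil U/J\rceil .
$$

A *timetable* assigns a real time $\tau_{i,s}$ to each *service* $(i,s)\in F\times\mathbb Z$. It need not respect travel times. Two services of different followers are *close* if their times differ by less than $G$.

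**Lemma 2.** If $P_i>0$ and $\sum_i1/P_i$ is sufficiently small in terms of $\varepsilon$, there is a timetable with the following properties.

- (a) For every $i$, $|\tau_{i,s+1}-\tau_{i,s}-P_i|\le J$, and $\tau_{i,s}-sP_i$ is bounded in $s$.
- (b) If $i\ne j$ and $rP_i=qP_j$ for some integers $1\le r,q\le R$, no service of $i$ is close to a service of $j$.
- (c) If $|s-s'|\le H$, $(i,s)$ is close to a service of $j$, and $(i,s')$ is close to a service of $j'$, then $j=j'$.

*Proof.* We use the Lovász local lemma [13, Ch. 5] in the following form. Suppose each event in a family depends on finitely many independent uniform variables in $[0,1]$, has probability at most $p$, and shares variables with at most $\Delta$ other events. If $ep(\Delta+1)\le1$, every finite subfamily can be avoided. If the events are open, as ours will be, compactness shows that all of them can be avoided together.

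We also use a slowly varying random delay. Let $\psi(x)=\max\{0,\min\{1,\frac32-|x|\}\}$, and let $Z_m$, $m\in\mathbb Z$, be independent and uniform in $[0,1]$. The *delay of amplitude $\alpha$ and length $\ell\in\mathbb Z_{>0}$* is

$$
\xi_s=2\alpha\operatorname{dist}\Big(\sum_m\psi(s/\ell-m)Z_m,\ \mathbb Z\Big).
$$

For each $s$, some coefficient equals $1$, so $\xi_s$ is uniform in $[0,\alpha]$. At almost every $x$, exactly one translate $\psi(x-m)$ is increasing and exactly one is decreasing. Hence $|\xi_{s+1}-\xi_s|\le2\alpha/\ell$. Each $\xi_s$ depends on at most three variables, and each variable affects at most $3\ell$ indices.

To delay follower $i$ means to add $\xi_s$ to $\tau_{i,s}$ for all $s$. Every follower uses fresh variables each time.

*Step 1: initial placement.* Group the followers into classes with equal $P_i$. Call two distinct classes adjacent if their periods satisfy $rP=qP'$ with $r,q\le R$. Each class has fewer than $R^2$ neighbors, so the classes can be properly colored with $R^2$ colors.

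Fix a phase for each color so that $1$ and these phases are rationally independent. Let $\sigma\in(0,\frac12]$ be the least distance from $q\theta-r\theta'$ to $\mathbb Z$, over distinct phases $\theta,\theta'$ and $1\le r,q\le R$. It depends only on $\varepsilon$.

For a class with period $P$, phase $\theta$ and $M$ members, put $g=\sigma P/(8RM)$. Give its member number $l\in\{0,\dots,M-1\}$ the times

$$
(s+\theta)P+4lg,\qquad s\in\mathbb Z .
$$

Let $K_0\ge G$ be a large integer depending only on $\varepsilon$. We require

$$
\sum_{\text{classes}}\frac1g=\frac{8R}{\sigma}\sum_i\frac1{P_i}\le K_0^{-2}.
$$

In particular, every $g$ exceeds $K_0$.

The total later delay of each service will lie in $[0,3g]$. Services within a class therefore remain at least $g$ apart. Round $s$ of the class remains within $\sigma P/(2R)$ to the right of its reference time $(s+\theta)P$.

If $rP=qP'$ for adjacent classes, their reference times differ by

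$$
\frac Pq\,|qs-rs'+q\theta-r\theta'|\ \ge\ \frac{\sigma\max(P,P')}{R}.
$$

Their services remain at least half this far apart, and that is more than $G$. This gives (b).

*Step 2: spreading the services.* Put $K_n=K_0^{2^n}$. We perform stages indexed by $n$, from the largest $n$ with $K_n<\max g$ down to $0$. At stage $n$, write $K=K_n$. Call a class *old* if $g>K^2$ and *new* if $K<g\le K^2$.

Let $\mu_n$ be the sum of $1/g$ over the new classes. Starting from zero before the first stage, define

$$
\lambda_n=(1+K^{-1/10})(\lambda_{n+1}+\mu_n)+2K^{-7/10}.
$$

The $K_n$ grow doubly exponentially and $\sum_n\mu_n\le K_0^{-2}$. So $\lambda_n\le5K_0^{-7/10}\le1$ for all $n$ when $K_0$ is large. We maintain the following invariant.

> After stage $n$, the classes with $g>K_n$ have at most $\lambda_nK_n$ services in every open interval of length $K_n$.

Delay old followers with amplitude $K^2$ and new followers with amplitude $g$, all with length $2K^3$. Each gap changes by at most $1/K$.

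For $y\in\mathbb Z$, let $X_y$ count the old and new services that land in $(y,y+K+1)$. The old services have expected density at most $\lambda_{n+1}$ at every point, by the previous invariant. A new class has not been moved before, so it contributes density at most $1/g$. Thus

$$
\mathbb EX_y\le\bar X:=(\lambda_{n+1}+\mu_n)(K+1).
$$

Since $P_i\ge16g>16K$, each follower contributes at most one service. So $X_y$ is a sum of independent indicators. With $\kappa=K^{-1/10}$,

$$
\mathbb E(1+\kappa)^{X_y}\le e^{\kappa\bar X}\le(1+\kappa)^{(1+\kappa)\bar X}.
$$

Also $\lambda_nK\ge(1+\kappa)\bar X+K^{3/10}$. Markov's inequality gives

$$
\Pr(X_y>\lambda_nK)\le(1+\kappa)^{-K^{3/10}}\le e^{-K^{1/5}/2}.
$$

Only $O(K^2)$ services can land in a given interval. For old services this follows from the previous invariant, and a new class supplies at most $2K^2/g$. Each variable affects $O(K^3)$ services, and each service can land in $O(K^2)$ of the intervals. Each event therefore shares variables with $O(K^7)$ others.

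For large $K_0$, the local lemma gives delays with $X_y\le\lambda_nK$ for all $y$. Every open interval of length $K$ lies in one of these intervals, so the invariant holds.

*Step 3: isolating the encounters.* Every open interval of length $K_0$ now contains at most $5K_0^{3/10}$ services. Delay all followers once more, with amplitude $K_0$ and length $\lceil4K_0/J\rceil$.

A violation of (c) involves services $(i,s)$, $(i,s')$, $v$ and $v'$. Here $|s-s'|\le H$, and $v,v'$ belong to two different followers other than $i$. Consider the event that $v$ becomes close to $(i,s)$ and $v'$ becomes close to $(i,s')$. Conditioning on the variables of follower $i$ shows that it has probability at most $(2G/K_0)^2$.

This event is possible only if each of the two pairs is currently within distance $K_0+G$. Each service therefore takes part in $O(HK_0^{3/5})$ possible events. Each event shares variables with $O(HK_0^{8/5}/J)$ others. The product of this number and the probability bound is $O(G^2HK_0^{-2/5}/J)$. For large $K_0$, the local lemma gives (c).

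A follower that was new at stage $n$ has total delay at most $g+K_n+\dots+K_0\le3g$, as Step 1 required. Its gaps have changed by at most $J/2+\sum_nK_n^{-1}\le J$. This proves (a). ∎

### B. Achievable Mean Periods

**Theorem 3.** For every $\varepsilon\in(0,1]$ there is $\delta_0(\varepsilon)>0$ with the following property. Suppose

$$
P_i\in\varepsilon D\,\mathbb Z,\qquad a_i+\varepsilon D\le P_i\le b_i-\varepsilon D,\qquad \sum_iD/P_i\le\delta_0(\varepsilon).
$$

Then a schedule with mean periods $P_i$ exists if and only if (4) holds.

*Proof.* Necessity follows from Lemma 1. For sufficiency, scale so that $D=1$, and intersect each window with $[P_i-2,P_i+2]$. This preserves (4). Indeed, if $rP_i>qP_j$ and $b_i$ or $a_j$ was changed, then

$$
rb_i-qa_j>r(b_i-P_i)+q(P_j-a_j)\ge2.
$$

Take the timetable of Lemma 2. Since $P_i\ge1/\delta_0$, we may assume that all periods exceed any given constant depending on $\varepsilon$. In particular, a service is close to at most one service of any given follower.

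Pairs of followers covered by (b) need no repair. Call any other pair *resonant* if $|rP_i-qP_j|\le4$ for some integers $1\le r,q\le R$, and *nonresonant* otherwise. We define local displacements of the timetable, called *patches*, and then apply them all together.

*Nonresonant pairs.* Name the pair so that $P_j\le P_i$. Call a service of $j$ an *anchor* if it is at distance less than $1$ from a service of $i$.

We claim that every other service of $j$ within $R$ indices of an anchor has distance at least $2$ from all services of $i$. Otherwise two services of $j$, with index difference $1\le q\le R$, span a time that differs by less than $3$ from the time spanned by two services of $i$. The periods are large and $P_i\ge P_j$, so the index difference $r$ of the latter satisfies $1\le r\le q$. Then (a) gives $|rP_i-qP_j|<3+2RJ\le4$, a contradiction.

The patch at an anchor moves it by $1$, away from the nearby service of $i$. On both sides of the anchor, the displacement of follower $j$ decays to zero by $\varepsilon/2$ per index. It vanishes at index distance $R/2$. The affected gaps stay within $J+\varepsilon/2\le\varepsilon$ of $P_j$, so they stay in the window.

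By the claim, anchors for this pair are more than $R$ indices apart. After their patches are applied, every service of $j$ is at distance at least $1$ from every service of $i$.

*Resonant pairs.* Fix coprime $r,q\le R$ witnessing resonance, and name the pair so that $\beta=rP_i-qP_j>0$. Since $\beta\in\varepsilon\mathbb Z$, we have $\varepsilon\le\beta\le4$.

The pairs formed by a service of $i$ and a service of $j$ split into *chains*

$$
\big\{\big((i,s+rn),(j,s'+qn)\big):n\in\mathbb Z\big\}.
$$

Along a chain, the offset $x_n=\tau_{i,s+rn}-\tau_{j,s'+qn}$ has increments within $2RJ=\varepsilon/4$ of $\beta$. So it increases and changes sign exactly once. Reindex the chain so that $-5<x_0<0\le x_1$, and call $(i,s)$ and $(j,s')$ its anchors.

The patch of the chain does three things.

1. It keeps $(j,s')$ fixed and moves $(i,s)$ to the time $\tau_{j,s'}-d_{ij}$.
2. It makes the next $r$ gaps of $i$ equal to $b_i$ and the next $q$ gaps of $j$ equal to $a_j$.
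3. Before and after these gaps, it lets each follower's displacement decay to zero by $J$ per index.

All displacements are at most $U$, and they vanish at index distance $H/2$ from the anchors. The gaps in item 3 are within $2J\le\varepsilon$ of the corresponding period. So all gaps stay in their windows.

With this patch alone, the new offsets of the chain satisfy

$$
x_0'=-d_{ij},\qquad x_1'=-d_{ij}+rb_i-qa_j\ge d_{ij},
$$

by (4). Every other increment is at least $\varepsilon-4RJ>0$. Hence $|x_n'|\ge d_{ij}$ along the whole chain.

We need one more fact about a resonant pair.

> $(*)$ If two close pairs of services of $i$ and $j$ have indices differing by at most $H$ on either follower, they lie on the same chain.

To prove it, let $\Delta_i$ and $\Delta_j$ be the signed index differences. The two time spans differ by less than $2G$, and $1/(2R)\le P_i/P_j\le2R$. So both index differences are $O_\varepsilon(1)$. Property (a) then gives $\Delta_iP_i-\Delta_jP_j=O_\varepsilon(1)$. Multiplying by $r$ yields

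$$
(q\Delta_i-r\Delta_j)P_j+\Delta_i\beta=O_\varepsilon(1).
$$

For large $P_j$ this forces $q\Delta_i=r\Delta_j$. Since $r$ and $q$ are coprime, $(\Delta_i,\Delta_j)$ is an integer multiple of $(r,q)$. This proves $(*)$.

*Applying all patches.* Consider the anchors of two different patches on one follower. If they have different partners, they are more than $H$ indices apart by (c). If they have the same resonant partner, this follows from $(*)$. If they have the same nonresonant partner, they are more than $R$ indices apart, and their patches have radius $R/2$.

Thus each service and each gap is affected by at most one patch. Every gap lies in its window, and every service moves by at most $U$.

Two services of different followers that were not close end at distance at least $G-2U=1$. Now take two close services, of followers $i$ and $j$. By (c), only patches of the pair $\{i,j\}$ can move them. If the pair is nonresonant, they end at distance at least $1$. If it is resonant, $(*)$ shows that only the patch of their own chain can move them, so they end at distance at least $d_{ij}$.

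The patched timetable, restricted to $s\ge0$, is therefore a schedule. By (a), its mean periods are the $P_i$. ∎

### C. From Routes to Mean Periods

For given windows, (4) is a system of inequalities of the form $rP_i\le qP_j$. Such systems are classically solved by multiplying coefficients along paths and cycles [14]. The next proof shows that the route condition makes the system solvable, and also places its greatest solution on a grid independent of $Q$.

**Lemma 3.** Let $D=1$ and $\eta\in(0,1]$. Suppose there are inner windows $[\bar a_i,\bar b_i]\subseteq[a_i+\eta,b_i-\eta]$ with

$$
\bar b_i\in\eta\mathbb Z,\qquad \bar b_i\ge b_i-1,\qquad 0\le\bar w_i:=\bar b_i-\bar a_i\le5,
$$

and numbers $\bar d_{ij}\in[0,1]$, such that the following hold.

- (i) Every route satisfies $\sum_{i\in\pi}\bar w_i\ge2\bar L(\pi)$, where $\bar L$ is computed from $\bar d$.
- (ii) For $i\ne j$ and positive integers $r,q$, the inequality $rb_i-qa_j<2d_{ij}$ implies $r\bar b_i-q\bar a_j\le2\bar d_{ij}-\eta\,\mathbf 1[r\ne q]$.

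If $\rho$ is sufficiently small in terms of $\eta$, the instance is feasible.

*Proof.* Put $S=\lceil2/\eta\rceil$. Draw an arc from $i$ to $j\ne i$, with *gain* $q/r$, for every pair $r,q\le S$ such that $rb_i-qa_j<2d_{ij}$.

Suppose $P_i\in[\bar a_i,\bar b_i]$ for all $i$, and $rP_i\le qP_j$ on every arc. Then (4) holds. For $r,q\le S$ this is immediate. For larger $r$ or $q$, the inequality $rP_i>qP_j$ gives $rb_i-qa_j>(r+q)\eta\ge2$. We construct such periods in four steps.

*Paths.* Take a directed path through distinct vertices $i_0,\dots,i_n$, whose arcs have labels $(r_l,q_l)$. Let $h_l$ be the product of its first $l$ gains, so $h_0=1$, and let $\nu_l=\mathbf 1[r_l\ne q_l]$. Multiplying (ii) by $h_l/r_l=h_{l+1}/q_l$ gives

$$
h_l\bar b_{i_l}-h_{l+1}\bar a_{i_{l+1}}\le2\bar d_{i_li_{l+1}}\min(h_l,h_{l+1})-\frac\eta S\nu_lh_l . \tag{5}
$$

For each $t>0$, the indices with $h_l>t$ split into maximal consecutive runs, and each run is a route. Apply (i) to the runs and integrate over $t$ to obtain

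$$
\sum_{l\le n}h_l\bar w_{i_l}\ge2\sum_{l<n}\bar d_{i_li_{l+1}}\min(h_l,h_{l+1}).
$$

Summing (5) now gives

$$
h_n\bar b_{i_n}\ge\bar a_{i_0}+\frac\eta S\sum_{l<n}\nu_lh_l . \tag{6}
$$

*Cycles.* Suppose a simple cycle $i_0,\dots,i_n,i_0$ has total gain $h<1$. Combining (6) with (5) for the closing arc gives

$$
(1-h)\bar a_{i_0}+\frac\eta S\sum_{l\le n}\nu_lh_l\le2 . \tag{7}
$$

Since $\bar a_{i_0}\ge1/\rho-6$, we have $h\ge\frac12$ for small $\rho$.

Restart the cycle at an index where $h_l$ is least among $h_0,\dots,h_n$. All its partial products are then at least $h\ge\frac12$. By (7) for the restarted cycle, at most $4S/\eta$ arcs have gain different from $1$. So $h$ is a fraction with denominator at most $S^{4S/\eta}$, and $1-h\ge S^{-4S/\eta}$. This contradicts (7) for small $\rho$. Hence every cycle has gain at least $1$.

*The greatest solution.* Define $P_i$ as the minimum of $(\text{total gain})\cdot\bar b_j$ over all $j$ and all directed walks from $i$ to $j$, including the empty walk. Removing a cycle does not increase the gain, so the minimum is attained on a simple path.

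The empty walk gives $P_i\le\bar b_i$, and (6) gives $P_i\ge\bar a_i$. Putting an arc in front of a minimizing walk gives $rP_i\le qP_j$. Thus (4) holds.

*The grid.* Let $i=i_0,\dots,i_n$ be a minimizing simple path. Then

$$
P_{i_0}\le h_1P_{i_1}\le\dots\le h_nP_{i_n}\le h_n\bar b_{i_n}=P_{i_0},
$$

so $r_lP_{i_l}=q_lP_{i_{l+1}}$ on each of its arcs. Substitute this equality in (ii). Both differences below are nonnegative and $r_l,q_l\ge1$, so

$$
(\bar b_{i_l}-P_{i_l})+(P_{i_{l+1}}-\bar a_{i_{l+1}})\le2\bar d_{i_li_{l+1}}-\eta\nu_l .
$$

The left sides sum to at least $\sum_{l\le n}\bar w_{i_l}-10$. By (i), $\sum_l\nu_l\le N:=\lfloor10/\eta\rfloor$.

Consequently $P_i=h_n\bar b_{i_n}$ lies in $\varepsilon\mathbb Z$, where $\varepsilon=\eta\,(S!)^{-N}$. Finally, $P_i\ge b_i-6\ge b_i/2$ for small $\rho$, so $\sum_i1/P_i\le2\rho$. Theorem 3 applies. ∎

We can now state the main results.

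**Theorem 4.** For every $\gamma\in(0,1]$ there is $\delta_1(\gamma)>0$ such that an instance is feasible whenever $\rho\le\delta_1(\gamma)$ and

$$
\sum_{i\in\pi}(w_i-\gamma D)\ge2L(\pi)\qquad\text{for every route }\pi. \tag{8}
$$

*Proof.* Scale so that $D=1$. If $w_i>5$, raise $a_i$ until $w_i=5$. This preserves (8): a changed follower has $w_i-\gamma\ge4$, which pays for both legs of a route next to it, and the remaining pieces are routes of unchanged followers.

Put $\eta=\gamma/3$, $\bar a_i=a_i+\eta$ and $\bar d_{ij}=d_{ij}$. Let $\bar b_i$ be the multiple of $\eta$ in $(b_i-2\eta,b_i-\eta]$. Then $\bar w_i\ge w_i-\gamma\ge0$, which gives (i). Also $r\bar b_i-q\bar a_j\le rb_i-qa_j-(r+q)\eta$, which gives (ii). Apply Lemma 3. ∎

**Theorem 5.** For every integer $D\ge1$ there is $\delta_2(D)>0$ with the following property. A sampled instance with longest travel time $D$ is feasible, and so $\phi$ can be satisfied, whenever $\rho\le\delta_2(D)$ and

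$$
\sum_{i\in\pi}W_i\ge2L(\pi)+2\qquad\text{for every route }\pi. \tag{9}
$$

*Proof.* Put $\bar a_i=a_i+\frac12$, $\bar b_i=b_i-\frac12$ and $\bar d_{ij}=d_{ij}-1$. Then $\bar w_i=W_i-2$, and (9) is exactly (i). As in the proof of Theorem 4, we may raise the $a_i$ by integers so that $\bar w_i\le4D$ while keeping (i).

If $rb_i-qa_j<2d_{ij}$, integrality gives

$$
r\bar b_i-q\bar a_j\le2d_{ij}-1-\frac{r+q}2\le2\bar d_{ij}-\frac12\mathbf 1[r\ne q].
$$

Divide all times by $D$ and apply Lemma 3 with $\eta=1/(2D)$. ∎

**Remark 1.** By Theorem 2, Theorem 4 fails for $\gamma=0$, and the additive constant $2$ in (9) cannot be replaced by $1$. If all $W_i$ are even, Theorems 1 and 5 cover every case. A positive load bound then guarantees feasibility of all sampled placements if and only if (9) holds.

**Remark 2.** If every trip takes one sampling period, (9) holds with all $W_i=2$. So there is an absolute constant $\delta>0$ with the following property. Any finite list of positive integers with $\sum_i1/a_i\le\delta$ admits pairwise disjoint infinite integer sequences, the $i$th having all its gaps in $\{a_i,a_i+1\}$. One permitted gap is not enough, because two progressions with coprime differences always meet.

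**Corollary 1.** Suppose all windows have the same width $w$, and define

$$
w^*=\max_\pi\frac{2L(\pi)}{|\pi|},\qquad\text{so that}\qquad D\le w^*\le2D\Big(1-\frac1Q\Big).
$$

If $w<w^*$, there are infeasible instances of arbitrarily small load. If $w\ge w^*+\gamma D$ with $\gamma\in(0,1]$, every instance with $\rho\le\delta_1(\gamma)$ is feasible. Computing $w^*$ is NP-hard even for metric travel times, but routes with at most $k$ stops determine it to within $2D/k$.

*Proof.* The bounds on $w^*$ follow from a farthest pair and from $L(\pi)\le D(|\pi|-1)$. The feasibility statements are Theorems 1 and 4.

Given a graph on $F$, let $d_{ij}=1$ on its edges and $d_{ij}=\frac12$ otherwise. This is a metric, and $w^*=2-2/Q$ exactly when the graph has a Hamiltonian path.

Finally, deleting fewer than $|\pi|/k$ legs splits any route $\pi$ into routes with at most $k$ stops. The deleted legs contribute less than $2D/k$ to $2L(\pi)/|\pi|$. ∎

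## V. Application

*Scenario 1: three fixed stations.* Hold the followers at their initial planar positions in [1], namely $(-20,-20)$, $(20,30)$ and $(40,-40)$. Let the leader have unit speed and require it to reach a follower's position to service it. Then

$$
d_{12}\approx64.03,\qquad d_{23}\approx72.80,\qquad d_{13}\approx63.25 .
$$

The route $(1,2,3)$ gives $w^*\approx91.22$. Windows of width $92$ are therefore feasible for all sufficiently large $b_i$.

Now take the following windows of width $85$:

$$
[N,N+85],\qquad[N-42,N+43],\qquad[N-101,N-16].
$$

For large $N$, any two of these followers can be scheduled, by Corollary 1. However, $b_1-a_2=127<2d_{12}$ and $b_2-a_3=144<2d_{23}$. Lemma 1 then forces $a_1\le b_3$, which is false. The three followers cannot be scheduled together for any $N>101$.

This infeasibility can take a long time to appear. The times $N/4+sN$, $N/2+sN$ and $3N/4+s(N-16)$ satisfy (3) as long as $16s\le N/4-73$. A finite-horizon feasibility check at time zero must therefore look ahead by a time of order $N^2$ or more to detect it.

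*Scenario 2: moving followers.* Consider the dynamics of Section II-A, with windows satisfying (2). Let the leader be a point with speed at most $v$ that knows the followers' initial states and gains. Suppose its communication radius is at least $\|C\|V_T$. Put

$$
E=\max\Big\{E_g,\ V_T+\max_i\|e_{2,i}(0)\|\Big\},\qquad D=2\|C\|E/v,
$$

and suppose the leader starts within $\|C\|E$ of $Cx_g$.

**Corollary 2.** Suppose $b_i-a_i\ge3D$ for all $i$ and $\sum_iD/b_i\le\min\{\delta_1(1),\frac14\}$. Then the leader can meet every follower's window and keep $\|e_{1,i}\|\le V_T$ until that follower enters the feedback region. Every follower enters it in finite time.

*Proof.* Raise $a_i$ to $b_i-3D\ge D$, and apply Theorem 4 with all $d_{ij}=D$ and $\gamma=1$. Put time zero at a service that comes after every follower's first service, and keep only the later services. These are at least $D$ apart and at least $D$ after time zero. Follower $i$ is first serviced by time $b_i$.

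For each service, the leader travels to the follower's estimated position at the scheduled time, which it can predict. We check by induction that $\|e_{2,i}\|\le E$ throughout. As long as this holds, all destinations lie in a ball of diameter $vD$, so the leader arrives in time. By (2), $\|e_{1,i}\|\le V_T$, so the follower is within communication range.

The first service leaves $\|e_{2,i}\|\le E$. At later services,

$$
\|e_{2,i}(t_{i,s+1})\|\le e^{-k_ia_i}\|e_{2,i}(t_{i,s})\|+V_T,\qquad e^{-k_ia_i}<1-V_T/E_g .
$$

This preserves the bound $E$. The recursion has fixed point $V_T/(1-e^{-k_ia_i})<E_g$. So, unless it has entered the feedback region earlier, follower $i$ satisfies $\|x_i-x_g\|<E_g$ at some service, and is then inside that region. Its remaining services are skipped. ∎

## VI. Conclusion

For fixed windows and symmetric travel times, the route condition (1) determines, up to its boundary, which window widths guarantee feasibility at low load. With a margin, the load bound is independent of the number of followers, and Theorem 2 shows that this uniformity needs the margin.

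Our negative results concern the dwell-time specification. They do not show that consensus is impossible, since the dwell-time conditions of [1] are only intended as sufficient conditions. Our positive results are existence statements whose load constants are too small for direct use. It remains open to find the best constants, to handle windows that change with the state, and to settle the boundary case for a fixed set of followers.

## References

[1] Z. Xu, F. M. Zegers, B. Wu, W. Dixon, and U. Topcu, "Controller synthesis for multi-agent systems with intermittent communication: A metric temporal logic approach," arXiv:1909.09939, 2019.

[2] Z. Xu et al., "Controller synthesis for multi-agent systems with intermittent communication and metric temporal logic specifications," arXiv:2104.08329, 2021.

[3] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. Hawaii Int. Conf. System Sciences*, 1989.

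[4] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," in *Proc. STOC*, 2024; arXiv:2606.27104.

[5] "Pinwheel density for large minimum periods and Bamboo Garden Trimming," arXiv:2612.50834.

[6] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869, 2026.

[7] H.-M. Ho and J. Ouaknine, "The cyclic-routing UAV problem is PSPACE-complete," in *Proc. FoSSaCS*, 2015.

[8] J. Korst, E. Aarts, and J. K. Lenstra, "Scheduling periodic tasks with slack," *INFORMS J. Computing*, vol. 9, no. 4, 1997.

[9] D. Kempe, L. J. Schulman, and O. Tamuz, "Quasi-regular sequences and optimal schedules for security games," in *Proc. SODA*, 2018.

[10] J. Frisch, W. Hann-Caruthers, and P. Vahidi Ferdowsi, "Quasi-regular sequences," arXiv:1909.13320, 2019.

[11] Z. Brakerski, A. Nisgav, and B. Patt-Shamir, "General perfectly periodic scheduling," *Algorithmica*, vol. 45, 2006.

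[12] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[13] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[14] R. Shostak, "Deciding linear inequalities by computing loop residues," *J. ACM*, vol. 28, 1981.
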